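# On Learning Necessary and Sufficient Causal Graphs at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The necessary and sufficient causal graph (NSCG) of an outcome keeps only the features that have a directed path to it. Cai, Wang, Jordan and Song (2023) proved that its weights can be estimated consistently under equal-variance Gaussian errors. Their theorem assumes a consistent estimate of the topological ordering, and its proof takes the selected features as given. We remove both requirements and determine what this costs.

Suppose that $d$ of $p$ features are causal. Edges may be arbitrarily weak, and the other features may be nonlinear, densely connected and confounded with one another. With high probability our estimator selects no spurious feature. For bounded models, it estimates the weights with squared error $O(d^2\sqrt{\log p/n})$ and every total effect with squared error $O(d\sqrt{\log p/n})$. Both rates are minimax optimal up to constants when $p\ge d^{2+\varepsilon}$. Under a sparse eigenvalue condition they are attained in polynomial time, even when $p\gg n$.

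## 1 Introduction

A study may record a great many features of which only a few affect the outcome $Y$. Cai et al. [1] proposed to learn only the graph on those few, the NSCG. Their consistency result (Thm. 5.1 in [1]) concerns a linear Gaussian model with equal error variances and a bounded weight matrix $B$. It states that a penalized estimate converges to $B$ if the topological ordering is estimated consistently. The proof fixes the feature selector.

This leaves two questions. The first concerns **necessity**: can all spurious features be excluded when they outnumber the observations? The second concerns **sufficiency**: how much causal effect must be lost when some edges are too weak to orient? Exact recovery theorems do not answer the second question, because they exclude weak edges by assumption.

Our **contributions** are as follows.

- We give an estimator that selects no spurious feature with high probability, and bound its error uniformly (Thm. 4.1). It is given no ordering, no selector, no noise variance and no value of $d$. It needs no faithfulness, minimum edge strength or degree bound.
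- We obtain the same bounds in polynomial time under a sparse eigenvalue condition (Thm. 4.2).
- We prove matching lower bounds for $p\ge d^{2+\varepsilon}$ (Thm. 5.1). In this regime the weights can be estimated uniformly consistently exactly when $n\gg d^4\log p$. For total effects the threshold is $n\gg d^2\log p$.

### 1.1 Related Works

Identifiability under *equal error variances* is due to Peters and Bühlmann [2]. For a fixed, fully linear model, consistency without a given ordering is known [2, 3, 4]. The sharpest finite-sample results we know concern exact recovery of the whole graph, with in-degree $q$ and smallest weight $\beta$. Gao et al. [5] obtain the order $q\log(p/q)$ for fixed $\beta$ and condition number. Daskalakis et al. [6] remove the condition number. Shin et al. [7] reach order $q\log p$ in polynomial time. These bounds require a linear model on all nodes, and they diverge as any one edge becomes weak, even an edge between spurious features. Our main bounds involve neither $q$ nor $\beta$.

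Work on *weak edges* includes the uniformly consistent estimator of Spirtes and Zhang [8], which assumes $k$-triangle-faithfulness and may abstain. Strieder and Drton [9] construct asymptotic confidence sets under equal variances. Zhao [10] studies the length of confidence intervals near a single weak edge.

Methods aimed at the *ancestors of a target* include ancestor regression [11], whose power comes from non-Gaussianity, and pruning by conditional independence tests [12]. We know of no earlier minimax rate for the NSCG. Borrowed techniques are credited where they are used.

## 2 Framework

**Graph terminology.** Let $\mathcal G$ be a directed acyclic graph on $V=\{1,\dots,p,Y\}$, and write $X_Y=Y$. Let $A_j$ consist of $j$ and its ancestors, and put $A=A_Y$. The NSCG is the subgraph induced on $A$. The features in $A$ are *causal* and the others are *spurious*. Let $d\ge1$ bound the number of causal features. A set is *ancestral* if it contains the parents of its members.

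**Notations and assumptions.** We observe $n$ independent copies of $X$. The errors $e_j$, $j\in V$, are independent $N(0,\sigma^2)$ variables. A hidden variable $U$ is independent of them.

(A1). **Linear causal part:** $X_j=\sum_{i\in A}b_{ij}X_i+e_j$ for $j\in A$, where $b_{ij}\ne0$ exactly on the edges.

(A2). **Arbitrary spurious part:** $X_j=f_j(X_{\mathrm{pa}(j)},U)+e_j$ for $j\notin A$, where $f_j$ is any measurable function.

Assumption (A1) is the model of Thm. 5.1 in [1]. Through $U$, (A2) permits confounding, heavy tails and larger noise variances. Some noise floor is needed, since $X_1\to Y$ has the same law as $Y\to X_1$ with less noise on $X_1$ than on $Y$.

Let $B=(b_{ij})_{i,j\in A}$, and let $B_j\in\mathbb R^V$ be its $j$th column padded with zeros. Let $\beta$ be the smallest nonzero $|b_{ij}|$. The total effect of $i$ on $Y$ is $TE_i=[(I-B)^{-1}]_{iY}$ for $i\in A$, and zero otherwise.

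Write $\Sigma=\mathrm{Cov}(X_A)$, and let $\widehat\Sigma$ be the uncentered sample second-moment matrix of $X$. A subscript $S$ denotes a principal submatrix. Let $R(i\mid P)$ be the mean squared residual in the sample regression of $X_i$ on $X_P$. The positive constants $c,c_0,C$ are universal.

## 3 Measuring the Sufficiency of a Feature Set

With weak edges we cannot hope to select all of $A$. We therefore measure how much a subset leaves out.

**Definition 3.1 (Deficiency).** For $S\subseteq A$, let $F(S)=\log\det(\Sigma_S/\sigma^2)$, with $F(\emptyset)=0$.

**Theorem 3.2 (Deficiency and Causal Effects).** Assume (A1), and let $S\subseteq A$.

(a) If $S$ is ancestral then $F(S)=0$. Otherwise $F(S)\ge\log(1+\beta^2)$.

(b) Suppose $j\in S\subseteq A_j$, and let $r$ be the population residual of $X_j$ on $X_{S\setminus j}$. Then $\mathbb E(r-e_j)^2\le\sigma^2(e^{F(S)}-1)$.

(c) If $Y\in S$ then $\sigma^2\sum_{i\notin S}TE_i^2\le F(S)\,\mathrm{Var}(Y)$.

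All proofs are in the appendix. By (a), $A$ is the only set of zero deficiency that contains $Y$. By (b) and (c), a set of small deficiency nearly determines the structural equation and omits little total effect.

## 4 Learning without an Ordering or a Selector

Fix $\delta\in(0,1)$ and set
$$\ell=\log\frac{5(p+1)^2}{\delta},\qquad \eta=\sqrt{\ell/n},\qquad k=\lfloor1/\eta\rfloor .$$

### 4.1 Learning Algorithm based on Determinants

**Step 1: Form the score.** Let $\widehat\sigma^2=\min_i\widehat\Sigma_{ii}$ and
$$G(S)=\log\det\widehat\Sigma_S+|S|\,(22\eta-\log\widehat\sigma^2).$$

**Step 2: Select ancestors.** For each node $j$, let $\widehat S_j$ minimize $G(S)$ subject to $j\in S$ and $|S|\le k$.

**Step 3: Estimate the graph and the effects.** Let $\widehat B_j$ be the least squares coefficient vector of $X_j$ on $X_{\widehat S_j\setminus j}$, padded with zeros. Let $\widehat A$ be the smallest set that contains $Y$ and contains $\widehat S_j$ whenever it contains $j$. The estimated NSCG has nodes $\widehat A$ and weights $(\widehat B_j)_{j\in\widehat A}$. For a feature $i\in\widehat A$, let $\widehat{TE}_i$ be the coefficient of $X_i$ in the regression of $Y$ on $X_{\widehat S_i}$. For other features set $\widehat{TE}_i=0$.

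We use the losses
$$\mathcal L_B=\sum_{j\in A}\|\widehat B_j-B_j\|_2^2,\qquad \mathcal L_{TE}=\max_{1\le i\le p}|\widehat{TE}_i-TE_i|^2 .$$
Thus $\mathcal L_B$ evaluates the fitted equation of every node of the true NSCG, whether or not that node was selected. When $\widehat A=A$, it is the squared Frobenius error of the estimated NSCG.

**Theorem 4.1 (Necessity and Sufficiency).** Assume (A1), (A2) and $\eta\le1/32$. With probability at least $1-\delta$:

(i) $\widehat S_j\subseteq A_j$ for all $j\in A$. Hence $\widehat A\subseteq A$, and every edge of the estimated NSCG points from a true ancestor to its descendant.

If also $d\eta\le c_0$, the following hold on the same event.

(ii) $\|\widehat B_j-B_j\|_2^2\le C\|I-B\|_2^2\,d\eta$ for all $j\in A$. Hence $\mathcal L_B\le C\|I-B\|_2^2\,d^2\eta$.

(iii) $\mathcal L_{TE}+\sum_{i\notin\widehat A}TE_i^2\le C\,d\eta\,\mathrm{Var}(Y)/\sigma^2$.

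(iv) If $\beta^2>72\,d\eta$, then $\widehat S_j=A_j$ for all $j\in A$. In that case $\widehat A=A$ and $\mathcal L_B\le C\|I-B\|_2^2\,d(d+\ell)/n$.

Part (i) holds for every $d$, and part (iii) involves no matrix norm or condition number.

Part (iv) yields the conclusion of Thm. 5.1 in [1] for our estimator, with no ordering or selector supplied. Indeed, fix $B$, let $\log p=o(n)$, and take $\delta=1/n$. With probability tending to one, $\widehat A=A$ and the weights equal least squares on the true ancestor sets. They therefore converge at rate $n^{-1/2}$.

### 4.2 Learning in Polynomial Time

Step 2 is a subset search. The log-determinant is submodular, but unconstrained submodular minimization fails when $p\ge n$, because large sample determinants vanish. We instead run the gradient method for the Lovász extension [13], replacing each determinant increment by a sparse regression. These replacements need to be accurate only for causal nodes. For the others a one-sided bound suffices. Shin et al. [7] use a related asymmetry for exact ordering.

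Set
$$t=\Big\lfloor\frac{n\eta}{\ell+\log n}\Big\rfloor,\qquad \alpha=\frac{\eta}{(p+1)\log^2n},\qquad N=\Big\lceil\frac p{\alpha\eta}\Big\rceil .$$
Given an ordering of $V$, regress each $X_i$ on its predecessors by $t$ steps of forward selection. Each step adds the variable that most reduces the residual. If there are fewer than $t$ predecessors, use them all. Let $\widehat s_i$ be the final mean squared residual, and put
$$g_i=\log\widehat s_i+22\eta-\log\widehat\sigma^2,\qquad g(S)=\sum_{i\in S}g_i .$$

**Step 2′: Screen, then select.** For each node $j$:

1. Start from $x=\mathbf 1_{\{j\}}\in[0,1]^V$.
2. Repeat $N$ times: order $V$ by decreasing $x_i$ with $j$ first, compute $g$, and for each $i\ne j$ replace $x_i$ by $x_i-\alpha g_i$ clipped to $[0,1]$.
3. Among the nonempty prefixes of these $N$ orderings, let $T$ have the smallest value of $g$ in its own round. If $|T|>k$, replace $T$ by $\{j\}$.
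4. Let $\widehat S_j$ minimize $G(S)$ over $j\in S\subseteq T$.

(A3). **Sparse eigenvalues:** $\widehat\Sigma_{ii}\le\kappa\sigma^2$ for all $i$, and $\lambda_{\min}(\widehat\Sigma_S)\ge\sigma^2/\kappa$ whenever $|S|\le2t$.

**Theorem 4.2 (Polynomial-Time Guarantee).** With Step 2′, the algorithm uses $\mathrm{poly}(n,p)$ real arithmetic operations, comparisons and logarithms. Assume (A1), (A2) and $\eta\le1/32$. On an event of probability at least $1-\delta$, conclusion (i) of Thm. 4.1 holds. If $d\eta\le c_0$ and $t\ge2\kappa^2d\log n$, then (ii)–(iv) hold on that event whenever (A3) does.

Both sample size conditions follow from $n\ge C\kappa^4d^2\ell\log^4n$. For centered jointly Gaussian data and $\eta\le c_0$, (A3) holds with probability at least $1-\delta$ if the population covariance satisfies it with $\kappa/2$. The exclusion of spurious features does not depend on (A3).

## 5 Minimax Optimality

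Let $\mathcal M(p,d)$ be the class of models satisfying (A1) and (A2) with at most $d$ causal features, $\|B\|_2\le4$ and $\mathrm{Var}(Y)\le4\sigma^2$.

**Theorem 5.1 (Lower Bounds).** Let $p\ge d\ge4$ and
$$\psi=\min\Big\{1,\ d\sqrt{\log(1+p/d^2)/n}\Big\}.$$
For any procedure and each event below, some model in $\mathcal M(p,d)$ gives that event probability at least $1/3$:

(a) $\mathcal L_B\ge c\,d\psi$;

(b) $\mathcal L_{TE}\ge c\,\psi$;

(c) the selected set includes a spurious feature or omits a feature with $TE_i^2\ge c\psi$.

The model can be taken linear Gaussian on all nodes, with unit error variances and a population covariance satisfying (A3) with $\kappa=6$.

The construction reverses a path. A path with weight $\rho$ can be oriented once we know which end receives an extra variance of order $\rho^2$ from outside. We split that variance among about $d/4$ weak parents and hide them among about $p/2$ spurious children.

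**Corollary 5.2 (Minimax Rates).** Fix $\varepsilon>0$, and let $d\ge4$, $p\ge d^{2+\varepsilon}$ and $n\ge Cd^2\log p$. Up to constants depending only on $\varepsilon$, the minimax rates in probability over $\mathcal M(p,d)$ are
$$\mathcal L_B\asymp d^2\sqrt{\frac{\log p}n},\qquad \mathcal L_{TE}\asymp d\sqrt{\frac{\log p}n}.$$
The smallest total effect that can always be detected while excluding all spurious features is of order $(d^2\log p/n)^{1/4}$.

This follows from Thm. 4.1 with $\delta=1/p$ and from Thm. 5.1, since $\log(1+p/d^2)\ge\frac{\varepsilon}{2+\varepsilon}\log p$. Letting $\delta\to0$ slowly gives the consistency thresholds in Section 1. By the last sentence of Thm. 5.1, the polynomial-time estimator is also rate optimal on the Gaussian subclass with bounded sparse eigenvalues, at the sample sizes of Thm. 4.2.

With the features and ordering known, least squares has squared error of order $d^2/n$. The two inputs assumed in [1] therefore change the exponent of $n$.

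## 6 Limitations and Future Research

We have shown that the NSCG can be learned without an ordering or a selector, at an optimal rate that depends on $p$ only through $\log p$. Our upper bounds concern new estimators, and we make no such claim for the optimization in [1]. The lower bounds apply to all methods.

The bounds do not match for $p\lesssim d^2$. The exact recovery condition in Thm. 4.1(iv) is not claimed to be optimal: when the whole graph is linear and sparse with strong edges, [5, 6, 7] can need fewer samples. We do not know whether polynomial time is possible without (A3). The numerical constants were chosen for the proofs, and we report no experiments.

## Appendix A: Technical Proofs

By rescaling, take $\sigma=1$. We use two standard bounds. For $x>0$, each of the events
$$\chi^2_\nu\le\nu-2\sqrt{\nu x},\qquad \chi^2_\nu\ge\nu+2\sqrt{\nu x}+2x \tag{1}$$
has probability at most $e^{-x}$ [14]. For $a\le n$, with probability at least $1-2e^{-x}$, all singular values of an $n\times a$ standard Gaussian matrix lie in [15]
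$$\big[\sqrt n-\sqrt a-\sqrt{2x},\ \sqrt n+\sqrt a+\sqrt{2x}\big]. \tag{2}$$

### A.1 Proof of Thm. 3.2

Write $X_A=Me_A$ with $M=(I-B)^{-\top}$. In a topological order $M$ is unit triangular, so $\Gamma=M_{SS}M_{SS}^\top$ has determinant one. Moreover
$$\Sigma_S=\Gamma+M_{S,A\setminus S}M_{S,A\setminus S}^\top .$$

(a) If $S$ is ancestral, the second term vanishes and $F(S)=0$.

Otherwise we use the variance gap argument of [4, 5]. List $S$ topologically. Then $\det\Sigma_S$ is the product of the successive conditional variances, each of which is at least one. Let $i$ be the first node of $S$ with a parent outside $S$, and let $h$ be the last such parent. The nodes of $S$ before $i$ form an ancestral set, so they are independent of $(e_h,e_i)$. No other parent of $i$ descends from $h$, so $e_h$ has coefficient $b_{hi}$ in $X_i$. The conditional variance of $X_i$ is therefore at least $1+b_{hi}^2$.

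(b) The error $e_j$ is independent of $X_{A_j\setminus j}$, and hence of $r-e_j$. Thus
$$1+\mathbb E(r-e_j)^2=\mathbb Er^2=e^{F(S)-F(S\setminus j)}\le e^{F(S)}.$$

(c) The eigenvalues of $\Gamma^{-1}\Sigma_S$ are at least one and have product $e^{F(S)}$. Hence $\Sigma_S\preceq e^{F(S)}\Gamma$. Since $\mathrm{Var}(Y)-\Gamma_{YY}=\sum_{i\notin S}TE_i^2$, this sum is at most $(1-e^{-F(S)})\mathrm{Var}(Y)\le F(S)\mathrm{Var}(Y)$. ∎

### A.2 Proof of Thm. 4.1

Write $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ for the population and sample inner products of random variables. The data have a Lebesgue density, so any $n$ or fewer columns are almost surely linearly independent.

**Part 1: Three events.**

*Event $\mathcal E_1$.* For every node $i$ and every set $P$ of fewer than $k$ non-descendants of $i$, with $i\notin P$,
$$1-2\eta\le\|e_i\|_n^2\le1+3\eta,\qquad R(i\mid P)\ge e^{-8\eta}. \tag{3}$$

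By (1), the first statement fails with probability at most $2(p+1)e^{-\ell}$. For the second, write $X_i=\mu_i+e_i$, where $e_i$ is independent of $(\mu_i,X_P)$. Let $\Pi$ project onto the span of the sample columns of $\mu_i$ and $X_P$. Then
$$R(i\mid P)\ge\|e_i\|_n^2-\|\Pi e_i\|_n^2 .$$
The rank of $\Pi$ is at most $k$. By (1) with $x=k\ell$, we have $\|\Pi e_i\|_n^2\le5k\ell/n\le5\eta$ except with probability $e^{-k\ell}$. There are at most $(p+1)^k$ pairs $(i,P)$, and $1-7\eta\ge e^{-8\eta}$ for $\eta\le1/32$. Hence $\mathbb P(\mathcal E_1^c)\le3(p+1)e^{-\ell}$.

A root $i$ of $A$ has $X_i=e_i$. Together with (3) for $P=\emptyset$, this gives $-8\eta\le\log\widehat\sigma^2\le3\eta$. Therefore
$$G(S)=\log\det\widehat\Sigma_S+\lambda|S|,\qquad \lambda:=22\eta-\log\widehat\sigma^2\in[19\eta,30\eta]. \tag{4}$$

The next two events are needed only when $d\eta\le c_0$. We take $c_0\le1/69$, so that $69d\le k$.

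*Event $\mathcal E_2$.* For all $j\in A$ and $S\subseteq A_j$,
$$\log\det\widehat\Sigma_{A_j}-\log\det\widehat\Sigma_S\le-F(S)+3\eta|A_j\setminus S| .$$

To see this, add the $r=|A_j\setminus S|$ missing columns one at a time. By Gaussian regression and $F(A_j)=0$, the left side equals $-F(S)+\sum_{a=1}^r\log(Z_a/n)$. Here the $Z_a$ are independent chi-squares with at most $n$ degrees of freedom each. The sum is at most $\sum_aZ_a/n-r$. By (1) with $x=r\ell$, this exceeds $3r\eta$ with probability at most $e^{-r\ell}$. Thus
$$\mathbb P(\mathcal E_2^c)\le(p+1)\sum_{r\ge1}\{(p+1)e^{-\ell}\}^r\le2(p+1)^2e^{-\ell}.$$
With (4), this event gives
$$F(S)\le G(S)-G(A_j)+33\eta|A_j\setminus S|\qquad(S\subseteq A_j). \tag{5}$$

*Event $\mathcal E_3$.* For all linear combinations $u,v$ of $X_A$,
$$|\langle u,v\rangle_n-\langle u,v\rangle|\le\zeta\|u\|\|v\|,\qquad \zeta=C\sqrt{(d+\ell)/n}. \tag{6}$$
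By (2) applied to $e_A$, this fails with probability at most $2e^{-\ell}$. Note that $\zeta^2\le Cd\eta^2$, so $\zeta\le1/2$ for small $c_0$.

The three failure probabilities sum to at most $\delta-2e^{-\ell}$. We work on these events.

**Part 2: Necessity.** Let $j\in A$, and let $S\ni j$ satisfy $|S|\le k$ and $S\not\subseteq A_j$. List $S\cap A_j$ first, followed by $S\setminus A_j$ in topological order. Each node of $S\setminus A_j$ is then preceded only by non-descendants. By (3) and (4),
$$G(S)-G(S\cap A_j)\ge11\eta\,|S\setminus A_j|>0. \tag{7}$$
So $S$ is not a minimizer. This proves (i).

**Part 3: Sufficiency.** The set $A_j$ is feasible in Step 2, so $G(\widehat S_j)\le G(A_j)$. By (5),
$$j\in\widehat S_j\subseteq A_j,\qquad F(\widehat S_j)\le36\,d\eta\le1\qquad(j\in A). \tag{8}$$
The rest of the proof uses only (6) and (8).

Let $r_j$ be the population residual of $X_j$ on $X_{\widehat S_j\setminus j}$. Let $\widehat r_j=X_j-\widehat B_j^\top X$, viewed as a linear form with fixed coefficients. The difference $D=\widehat r_j-r_j$ lies in the span of the regressors. Hence $\langle r_j,D\rangle=0=\langle\widehat r_j,D\rangle_n$, and
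$$(1-\zeta)\|D\|^2\le\|D\|_n^2=-\langle r_j,D\rangle_n\le\zeta\|r_j\|\|D\| .$$
Thm. 3.2(b) gives $\|r_j-e_j\|^2\le2F(\widehat S_j)$ and $\|r_j\|^2\le3$. Therefore
$$\|\widehat r_j-e_j\|^2\le C\{F(\widehat S_j)+\zeta^2\}\le Cd\eta. \tag{9}$$
The vector $w=B_j-\widehat B_j$ is supported on $A$, and $\|\widehat r_j-e_j\|=\|(I-B)^{-1}w_A\|_2$. So $\|w\|_2\le\|I-B\|_2\|\widehat r_j-e_j\|$, which proves (ii).

For a feature $i\in\widehat A$, partial regression gives $\widehat{TE}_i=\langle Y,\widehat r_i\rangle_n/\|\widehat r_i\|_n^2$. Also $TE_i=\langle Y,e_i\rangle$, so $|TE_i|\le\|Y\|$. By (6) and (9),
$$|\langle Y,\widehat r_i\rangle_n-TE_i|\le C\sqrt{d\eta}\,\|Y\|,\qquad \big|\|\widehat r_i\|_n^2-1\big|\le C\sqrt{d\eta}\le\tfrac12 .$$
Hence $|\widehat{TE}_i-TE_i|\le C\sqrt{d\eta}\,\|Y\|$. The features outside $\widehat A$ are covered by Thm. 3.2(c) with $S=\widehat S_Y\subseteq\widehat A$. This proves (iii).

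If $\beta^2>72d\eta$, then $\log(1+\beta^2)>36d\eta$. By (8) and Thm. 3.2(a), each $\widehat S_j$ is ancestral and so equals $A_j$. Now (9) holds with $F(\widehat S_j)=0$, which proves (iv). ∎

### A.3 Proof of Thm. 4.2

The screening rounds take polynomial time. On the subsets of $T$, the score $G$ is submodular by the inequality
$$\det\widehat\Sigma_{S\cup S'}\det\widehat\Sigma_{S\cap S'}\le\det\widehat\Sigma_S\det\widehat\Sigma_{S'} .$$
A submodular function can be minimized exactly with polynomially many evaluations and arithmetic operations [16]. This proves the time bound. Conclusion (i) follows from (7), because $S\cap A_j$ is feasible whenever $S$ is.

Now assume (A3) and the sample size conditions, and fix $j\in A$. Then $\kappa^2\le t\le n$ and $d+1\le t$. Also $1/\kappa\le\widehat s_i\le\kappa$, so $|g_i|\le\log n$. It remains to prove (8).

**Part 1: In every ordering, $g(A_j)\le G(A_j)+(d+1)\eta$.**

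We use the standard analysis of forward selection [17]. Let $i\in A_j$, and let $P$ be its predecessors within $A_j$. Let $Q$ be the variables chosen so far, and suppose $\Delta=R(i\mid Q)-R(i\mid P)>0$.

Let $z$ be the vector of sample inner products of the current residual with $X_{P\setminus Q}$. Let $K$ be the Schur complement of $\widehat\Sigma_Q$ in $\widehat\Sigma_{P\cup Q}$. By (A3), $K\succeq I/\kappa$ and $K_{hh}\le\kappa$. Thus
$$\Delta\le R(i\mid Q)-R(i\mid P\cup Q)=z^\top K^{-1}z\le\kappa\|z\|_2^2 .$$
The next step reduces the residual by at least $\max_hz_h^2/K_{hh}\ge\Delta/(\kappa^2d)$. After $t$ steps,
$$\widehat s_i-R(i\mid P)\le\kappa e^{-t/(\kappa^2d)}\le\kappa n^{-2}\le\eta R(i\mid P).$$
The product of the $R(i\mid P)$ over $i\in A_j$ is $\det\widehat\Sigma_{A_j}$. Taking logarithms and summing proves the claim.

**Part 2: Every prefix $S$ of every ordering has $g(S)\ge\eta|S|$.**

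This must cover prefixes with more than $n$ nodes. We use a likelihood ratio union bound in the style of Barron and Cover [18].

A *candidate of size $r$* is an acyclic linear Gaussian model on a set $S$ of $r$ nodes. Each node has at most $t$ parents, coefficients in $n^{-2}\mathbb Z\cap[-n,n]$, and an error variance $v_i\in\{e^{a\eta}:a\in\mathbb Z,\ |a|\le n\}$. The number of candidates of size $r$ is at most
$$\{3(p+1)n^3\}^{(t+1)r}\le e^{6t(\ell+\log n)r}\le e^{6n\eta r}.$$

Let $h$ be the density of a candidate and $\phi$ the standard normal density. Let $\Lambda$ be the product over observations of $h(X_S)/\prod_{i\in S}\phi(e_i)$.

Condition on $U$ and the errors outside $S$. In topological order, the map $e_S\mapsto X_S$ shifts each coordinate by a function of the earlier ones. It is therefore a bijection preserving Lebesgue measure, and $\mathbb E\Lambda=1$. By Markov's inequality, all candidates satisfy $\Lambda\le e^{7n\eta r}$ except with probability
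$$\sum_{r\ge1}e^{-n\eta r}\le2e^{-\ell}.$$
Adding this event to $\mathcal E_1,\mathcal E_2,\mathcal E_3$ keeps the total failure probability at most $\delta$.

The forward regressions in a prefix $S$ form an acyclic model on $S$. By (A3), each coefficient vector has norm at most $\kappa$. Rounding it to the grid raises the mean squared residual to some
$$s_i'\le\widehat s_i+\kappa t^2n^{-4}\le e^\eta\widehat s_i .$$
Choose a grid variance with $s_i'\le v_i\le e^{2\eta}\widehat s_i$. For the resulting candidate, (3) gives
$$14\eta|S|\ge\frac2n\log\Lambda=\sum_{i\in S}\Big(\|e_i\|_n^2-\log v_i-\frac{s_i'}{v_i}\Big)\ge-\sum_{i\in S}\log\widehat s_i-4\eta|S| .$$
Thus $g(S)\ge(\lambda-18\eta)|S|\ge\eta|S|$.

**Part 3: The best prefix is small and sufficient.**

Let $x^u$ and $g^u$ be the vectors in round $u$, and put $x^*=\mathbf 1_{A_j}$. The update is a projection onto a convex set containing $x^*$. Hence
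$$\|x^{u+1}-x^*\|_2^2\le\|x^u-x^*\|_2^2-2\alpha\,(g^u)^\top(x^u-x^*)+\alpha^2(p+1)\log^2n .$$
Summing over $u$ gives
$$\frac1N\sum_u(g^u)^\top(x^u-x^*)\le\frac p{2\alpha N}+\frac{\alpha(p+1)\log^2n}2\le\eta .$$
Moreover, $(g^u)^\top x^u=\int_0^1g^u(\{i:x_i^u\ge a\})\,da$ is an average over nonempty prefixes. By Part 1, the best prefix satisfies
$$g(T)\le G(A_j)+(d+2)\eta .$$

Taking $S=\emptyset$ in (5) gives $G(A_j)\le33(d+1)\eta$. Part 2 then yields $|T|\le69d\le k$, so $T$ is not replaced.

Each $\widehat s_i$ is at least the residual on all predecessors of $i$. Therefore $G(\widehat S_j)\le G(T)\le g(T)$. By (i) and (5),
$$F(\widehat S_j)\le(d+2)\eta+33d\eta\le36d\eta,$$
which is (8). ∎

The Gaussian remark after Thm. 4.2 follows from (2) with $x=2t\ell$ and a union bound over at most $(p+1)^{2t}$ sets, since $t\ell/n\le\eta$.

### A.4 Proof of Thm. 5.1

**Part 1: Construction.** Put $L=\lfloor d/2\rfloor$, $q=\lfloor d/4\rfloor$ and $m=\lfloor(p-L)/2\rfloor$. Then $m\ge q\ge1$ and $m/q^2\ge p/d^2$. Define
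$$\gamma^2=\min\Big\{\frac1{4q},\sqrt{\frac{\log(1+m/q^2)}{20n}}\Big\},\qquad v_1=1,\quad v_{a+1}=v_a-\gamma^2v_a^2,\qquad \rho^2=1-v_{q+1}.$$
For $a\le q+1$ we have $v_a\in[3/4,1]$. Therefore
$$c\psi\le\tfrac9{16}q\gamma^2\le\rho^2\le\tfrac14 .$$

Let $W_1,\dots,W_L$ be centered Gaussian with $\mathrm{Cov}(W_a,W_b)=\rho^{|a-b|}/(1-\rho^2)$. Read in either direction, this is an autoregression with coefficient $\rho$ and unit innovations. Set $H_0=\sqrt{1-\rho^2}\,W_1$ and $H_1=\sqrt{1-\rho^2}\,W_L$.

With independent standard normal $\xi_{h,i}$ and $e_Y$, define the *leaves* and the outcome by
$$Z_{h,i}=\gamma H_h+s_{h,i}\,\xi_{h,i}\quad(h\in\{0,1\},\ i\le m),\qquad Y=\tfrac12(W_2+W_L)+e_Y .$$
The features are the $W_a$, the leaves, and at most one isolated standard normal variable.

For a tuple $I=(i_1,\dots,i_q)$ of distinct indices, the law $P_{h,I}$ takes $s_{h,i_a}^2=1-\gamma^2v_a$ and all other scales equal to one. The reference law $P_*$ has every scale equal to one.

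**Part 2: The models belong to the class.** Under $P_{0,I}$, use the order
$$Z_{0,i_1},\dots,Z_{0,i_q},\ W_1,\dots,W_L,\ Y,\ \text{remaining features}.$$
Suppose $H_0$ has conditional variance $v_a$ given the first $a-1$ leaves. The next leaf then has conditional variance $\gamma^2v_a+s_{0,i_a}^2=1$. Observing it lowers the conditional variance of $H_0$ to $v_a-\gamma^2v_a^2=v_{a+1}$.

By induction, $W_1$ has conditional variance $v_{q+1}/(1-\rho^2)=1$. Every later variable also has conditional variance one. Successive regressions thus give a linear Gaussian model with unit error variances and at most $q+L\le d$ causal features. The same holds for $P_{1,I}$ with the path reversed.

For any set $J$ of leaves, the precision quadratic form of $(Z_J,W,Y)$ is
$$\sum_{(h,i)\in J}\frac{(z_{h,i}-\gamma H_h(w))^2}{s_{h,i}^2}+(1-\rho^2)w_1^2+\sum_{a<L}(w_{a+1}-\rho w_a)^2+\Big(y-\frac{w_2+w_L}2\Big)^2 .$$
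Since $s_{h,i}^2\ge3/4$ and $\rho\le1/2$, it is at most
$$\tfrac83\|z\|_2^2+\big(\tfrac83|J|\gamma^2+\tfrac{17}4\big)\|w\|_2^2+2y^2 . \tag{10}$$
Take $J$ to be the $q$ distinguished leaves. Then $(Z_J,W,Y)$ is an ancestral set containing $A$, and (10) gives $\|I-B\|_2^2\le5$. Hence $\|B\|_2<4$. All variances are below $3$, so $P_{h,I}\in\mathcal M(p,d)$.

If $|J|\le2t\le2/\eta$, then $|J|\gamma^2\le1/2$ because $\gamma^2\le\eta/\sqrt{20}$. So (10) also gives the population form of (A3) with $\kappa=6$.

**Part 3: The two directions cannot be distinguished.** We use the second-moment method for sparse mixtures [19]. Let $\bar P_h$ be the average of $P_{h,I}^{\otimes n}$ over uniform $I$.

In the coordinates $(W,Y,Z_{h,i}-\gamma H_h)$, the laws differ only in the variances of independent components. Writing $\phi_v$ for the $N(0,v)$ density, we have $\int\phi_{1-x}\phi_{1-y}/\phi_1=(1-xy)^{-1/2}$. Also $(1-\gamma^4)^{-n/2}\le e^{n\gamma^4}$. For independent $I,I'$, viewed as sets,
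$$1+\chi^2(\bar P_h\,\|\,P_*^{\otimes n})\le\mathbb E\,e^{n\gamma^4|I\cap I'|}\le\Big\{1+\frac qm\big(e^{n\gamma^4}-1\big)\Big\}^q\le e^{1/20}.$$
The second inequality follows by expanding over subsets $J\subseteq I$ and using $\mathbb P(J\subseteq I')\le(q/m)^{|J|}$. The third uses $(1+m/q^2)^{1/20}-1\le m/(20q^2)$.

Each $\bar P_h$ is therefore within total variation $1/8$ of $P_*^{\otimes n}$. Hence every test of $h$ errs with probability at least $3/8$ under some $P_{h,I}$.

**Part 4: The targets are separated.** The nodes $W_2,\dots,W_L$ are causal under both values of $h$. The weights of the $L-1$ edges $W_{a-1}\to W_a$ equal $\rho$ when $h=0$ and zero when $h=1$. An estimate with $\mathcal L_B<(L-1)\rho^2/4$ would therefore determine $h$. This proves (a).

When $h=0$, the feature $W_1$ has total effect at least $\rho/2$. When $h=1$, it is spurious. So $h$ would also be determined by an estimate with $\mathcal L_{TE}<\rho^2/16$. It would likewise be determined by a selection that excludes spurious features and includes all features with $TE_i^2\ge\rho^2/4$. This proves (b) and (c). ∎
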